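# Offsetting Mistakes in Piecewise Stationary Bandits under Risk Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

In piecewise stationary bandits under risk criteria, a policy is judged by the risk of the mixture of all the reward distributions it samples. The known regret bound for this problem multiplies the cost of tracking $M$ regimes by a gap ratio $\rho$, which is large when arms of similar risk have different shapes. We show that these two costs can be made to add. (i) We give an algorithm for heavy-tailed rewards that offsets its own past mistakes. It replaces the factor $\rho\sqrt M$ in the leading term by $\rho+\sqrt M$, without knowing $M$ and without any detectability assumption. (ii) For CVaR we prove matching lower bounds, which determine the gap-dependent minimax regret up to logarithms. (iii) We show that the geometric condition behind the improvement, which holds for linear risk, mean-variance and CVaR, cannot be dropped.

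## 1 INTRODUCTION

A bandit learner repeatedly chooses one of $K$ arms and sees only the reward of that arm. In many applications the reward distributions change over time, have heavy tails, and are compared through a risk function $U$. Bhatt, Fang and Li (2023) combined these three features in one model. Their main theorem bounds the normalized regret of their algorithm RS-SCB, over $T$ rounds and $M$ stationary regimes, by

$$\frac{\rho GM}{T}\sum_k(u_k+2)\Delta_k+\rho G\Big(\frac{2MwK}{\zeta T}\max_k\Delta_k+\frac{\zeta}{K}\sum_k\Delta_k\Big).\tag{1}$$

Here $G$ is a Lipschitz constant of $U$, $\Delta_k$ is the largest gap of arm $k$, and $u_k$ is the number of samples needed to recognize that arm as suboptimal. The gap ratio $\rho$ compares distances between distributions with gaps in risk. Every change of an arm must move its risk by a known amount $\chi$, which determines the detection window $w$. When the exploration rate $\zeta$ is tuned using $M$, the leading term scales as $\rho G\sqrt{MK/T}$.

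The proof of (1) charges each suboptimal pull separately. The regret, however, depends only on the final mixture, so one mistake can offset another. This paper uses that freedom.

**Motivating Example.** A trading desk chooses a strategy each day and reports the CVaR of the whole year. Two strategies may differ in CVaR by a small $\Delta$ and yet differ greatly above the relevant quantile, so that $\rho$ is of order $1/\Delta$. That difference matters if a later regime moves the yearly quantile. A desk that has underused one strategy can repair the yearly distribution by overusing it later.

### 1.1 MAIN CONTRIBUTIONS

1. We propose the algorithm RS-Ledger, whose leading regret term has the factor $\sqrt{M+\rho^2G^2}$ in place of $\rho G\sqrt M$ (Theorem 1 and Corollary 1). It does not use $M$ or $\rho$. It needs no detectability, no minimum regime length and no quasi-convexity.

2. We determine the gap-dependent minimax regret for CVaR up to logarithms (Theorem 2). With finite variance, gaps at least $\Delta$ and distances at most $\rho\Delta$, it is
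$$\widetilde\Theta\Big(\sqrt{\frac{MK}{T}}+\rho\sqrt{\frac KT}+\frac{\rho MK}{\Delta T}\Big)\qquad\text{when } MK\le \Delta^2T.$$
Charging each suboptimal pull separately cannot give better than $\rho\sqrt{MK/T}$, which can be polynomially larger. The lower bound also answers the question of Bhatt et al. of whether the order $\sqrt{MK/T}$ is necessary for CVaR.

3. Our upper bound requires $U$ to be Lipschitz in a Hilbert seminorm. This covers every example of Bhatt et al., but is narrower than their abstract assumptions. We show that the improvement is false under those assumptions alone (Proposition 3).

### 1.2 LITERATURE

Risk criteria of the horizon-wide distribution were studied for stationary bandits by Cassel et al. (2018). To our knowledge, Bhatt et al. (2023) give the best guarantees for this regret under changes. Other work controls a sum of per-round losses. Alami et al. (2023) treat risk measures, and Genalti et al. (2025) treat heavy-tailed means. For light-tailed means, adaptation to unknown $M$ is known (Auer et al., 2019; Wei and Luo, 2021), and it was recently extended to oblivious adversaries (Zhang, 2026). Such guarantees transfer to the present regret through the decomposition of Bhatt et al., which multiplies them by $\rho G$.

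We borrow several tools:

- truncated means (Bubeck et al., 2013) and successive elimination (Even-Dar et al., 2006);
- random probes at many scales (Auer et al., 2019);
- steering a vector average to a target (Blackwell, 1956), as in the feature matching of Abbeel and Ng (2004);
- inverse gap weighting (Abe and Long, 1999).

The lower bounds use the hidden window of Garivier and Moulines (2011), and moment matching on perfect squares as in Špalek (2008). What is new is an estimate of the discrepancy from the unobserved oracle, together with an exploration rule whose drift pays for the variance and bias of that estimate.

## 2 PROBLEM FORMULATION

### 2.1 BANDIT MODEL

Let $K,T\ge2$. The rewards $X_{k,t}\sim F_{k,t}$ are independent, and their laws are fixed in advance. The horizon consists of $M$ intervals, called regimes, with $F_{k,t}=F_k^i$ throughout regime $i$. All these laws belong to a known convex class $\mathcal P$. Fix $\epsilon\in(0,1]$ and put $\gamma=\epsilon/(1+\epsilon)\le1/2$.

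**Assumption 1 (Hilbert features).** There are a known measurable map $\phi$ from $\mathbb R$ to a separable Hilbert space and a known $G>0$ such that, with $\mu(F)=\int\phi\,dF$, all $F,F'\in\mathcal P$ satisfy
$$\int\|\phi\|^{1+\epsilon}dF\le1,\qquad |U(F)-U(F')|\le G\|\mu(F)-\mu(F')\|.$$

We write $\|F-F'\|=\|\mu(F)-\mu(F')\|$. Let $\Upsilon$ be a 1-Lipschitz function on the Hilbert space with $\Upsilon(\mu(F))=U(F)/G$ on $\mathcal P$. One choice is $\Upsilon(h)=\inf_{F\in\mathcal P}\{U(F)/G+\|h-\mu(F)\|\}$.

### 2.2 OBJECTIVE VIA REGRET

We use the oracle and the regret of Bhatt et al. In regime $i$ the oracle pulls $\pi^*(i)\in\arg\max_kU(F_k^i)$. With $\mathcal F_T^\pi=\frac1T\sum_tF_{\pi_t,t}$, the pseudo regret is
$$\mathcal R_\pi(T)=\mathbb E\big|U(\mathcal F_T^{\pi^*})-U(\mathcal F_T^\pi)\big|.$$

Put $L=\ln(2T^2)$. For $k\neq\pi^*(i)$ define
$$\Delta_{i,k}=U(F^i_{\pi^*(i)})-U(F_k^i),\qquad d_{i,k}=\|F^i_{\pi^*(i)}-F^i_k\|,\qquad u_{i,k}=L\Big(\frac{108\,G}{\Delta_{i,k}}\Big)^{1/\gamma}.$$
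Sums and maxima of these quantities omit the pairs with $k=\pi^*(i)$, and an empty maximum is $0$. Let $\Delta_k=\max_i\Delta_{i,k}$, $u_k=\max_iu_{i,k}$ and $\rho=\max_{i,k}d_{i,k}/\Delta_k$. Let $D\le2$ be the diameter of the set of all the laws $F_k^i$.

### 2.3 EXAMPLES OF RISK FUNCTIONS

1. **Linear and composite risk.** Let $U(F)=h(\int f\,dF)$, with $f$ vector-valued, $h$ continuously differentiable and $\int\|f\|^{1+\epsilon}dF\le\nu$. Take $\phi=\nu^{-1/(1+\epsilon)}f$. Mean-variance has $f(x)=(x,x^2)$.

2. **CVaR.** Let $U(F)=\max_z\{z-\frac1\alpha\int(z-x)_+dF\}$ on $\mathcal P=\{F:\int|x|^{1+\epsilon}dF\le\nu\}$. The maximum is attained at any $\alpha$-quantile. By Markov's inequality this lies in $[-Q,Q]$, where $Q^{1+\epsilon}=2\nu/\min\{\alpha,1-\alpha\}$. Take
$$\phi(x)=\tfrac1{3Q}\big((-Q-x)_+,\ \sqrt{2Q}\,\mathbb 1\{x\le\cdot\}\big)\in\mathbb R\oplus L^2[-Q,Q].$$
The moment condition holds because $\|\phi(x)\|\le(|x|+2Q)/(3Q)$. For $|z|\le Q$,
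$$(z-x)_+=(-Q-x)_++\int_{-Q}^z\mathbb 1\{x\le t\}\,dt,$$
so we may take $G=3\sqrt2\,Q/\alpha$. The same identity at $z=0$ shows that our seminorm is at most a constant times the one Bhatt et al. use for CVaR,
$$\|F\|_\circ=\max\Big\{\|F\|_\infty,\ \Big|\int x_-dF\Big|,\ \Big|\int x_+dF\Big|\Big\}.$$

## 3 IDENTIFICATION AND CHANGE DETECTION FOR HEAVY TAILS

The algorithm takes a block length $n$ and a number $d\in(0,\infty]$ that bounds every $d_{i,k}$. The choice $d=\infty$ is always allowed. Put $\bar D=\min\{d,D\}$.

Call regime $i$ *resolved* if its best arm is unique and $4\sum_ku_{i,k}\le n$.

### 3.1 BATCH-DRIVEN TRUNCATION

A *batch* is a run of $s$ consecutive pulls of one arm, with $s$ chosen before the run starts. Its estimate is
$$\frac1s\sum_{j=1}^s\phi(X_j)\,\mathbb 1\big\{\|\phi(X_j)\|\le(s/L)^{1/(1+\epsilon)}\big\}.$$
The estimate is *accurate* if it is within $r(s)=4(L/s)^\gamma$ of the average of $\mu(F_{k,t})$ over the batch. Note that $r$ is decreasing, $sr(s)^2$ is non-decreasing, $r(s/2)\le\sqrt2\,r(s)$ and $r(1)\ge4$.

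**Lemma 1.** *With probability at least $1-1/T$, every estimate is accurate.*

### 3.2 SURVEYS AND ALARMS

Time is cut into blocks of $n$ rounds. An incomplete last block is played arbitrarily. Every other block is either a *survey* or a *monitoring block*.

> **Algorithm 1: Survey**
>
> 1. Start with all arms active. For $s=1,2,4,\dots$:
>    - Take a fresh batch of length $s$ from each active arm $k$. Store its estimate as $\hat\mu_k$ and set $s_k=s$.
>    - Deactivate every $k$ with $\Upsilon(\hat\mu_k)<\max_{l\text{ active}}\Upsilon(\hat\mu_l)-11r(s)$.
>    - Stop when a single arm $a$, the *winner*, remains. Fail if the block ends first.
> 2. Put $r_k=r(s_k)$ and $v_k=\hat\mu_k-\hat\mu_a$. Succeed if every $k\ne a$ satisfies
> $$7r_k\le\Upsilon(\hat\mu_a)-\Upsilon(\hat\mu_k)\le21r_k,\qquad\|v_k\|\le2d.\tag{2}$$
> Otherwise fail. Play any remaining rounds arbitrarily.

Surveys are repeated until one succeeds, and monitoring blocks follow. In a monitoring block, a batch of arm $k$ of length $1\le\ell\le s_k$ raises an *alarm* if its estimate is farther than $2r(\ell)$ from $\hat\mu_k$. After a block with an alarm, surveys resume.

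### 3.3 PROPERTIES

**Proposition 1 (Surveys).** *Suppose all estimates are accurate.*

*(i) After a successful survey, $\sum_ks_k\le n$, and every $k\neq a$ has $r_a\le r_k$ and $7r_k\le\|v_k\|\le2\bar D$.*

*(ii) A survey whose block lies in a resolved regime $i$ succeeds, with winner $\pi^*(i)$.*

**Proposition 2 (Alarms).** *Suppose all estimates are accurate. For a monitoring block inside regime $i$, put $e_k=\|\mu(F^i_k)-\hat\mu_k\|$.*

*(i) At most $M-1$ blocks have an alarm, and at most $M$ surveys succeed.*

*(ii) A batch of arm $k$ of length $\ell$ raises an alarm if $e_k>3r(\ell)$.*

*(iii) If $k\ne a$, $e_a\le3r_a$ and $e_k\le3r_k$, then $r_k\le(U(F_a^i)-U(F_k^i))/G\le27r_k$.*

## 4 ALGORITHM FOR REGRET MINIMIZATION

The algorithm keeps a vector $S$, the *ledger*, which estimates the oracle's cumulative features minus its own. It also keeps a scale $B$ and the number $m$ of successful surveys. None of these is reset after an alarm.

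> **Algorithm 2: RS-Ledger**
>
> Start with $S=0$, $B=0$, $m=0$, and follow the schedule of Section 3.2.
>
> **After a successful survey**, put $\bar v=\max_k\|v_k\|$, add $n\bar v$ to $B$, and add $1$ to $m$.
>
> **In a monitoring block:**
>
> 1. Put $g=S/\sqrt{B^2+\|S\|^2}$. For $k\neq a$ put
> $$c_k=\|v_k\|^2+mr_k^2,\qquad\tau_k=\big(6r_k-\langle g,v_k\rangle\big)_+.$$
> 2. Put $p_a=1$. With $c_k/0=\infty$, put
> $$\beta=n\min\Big\{\frac1B\sum_{k\ne a}s_kc_k,\ \bar v\Big\},\qquad p_k=\min\Big\{1,\ \frac{\beta}{n\bar v}+\frac{3nc_k}{B\tau_k}\Big\}\quad(k\neq a).$$
> 3. Draw independent uniform $\omega_k\in(0,1)$. From each arm take one batch of length $\ell_k=\lfloor s_k\min\{1,p_k/\omega_k\}\rfloor$, and test it if $\ell_k\ge1$. Pull $a$ in the remaining rounds.
> 4. Subtract $S^-=\sum_k\ell_kv_k$ from $S$, and add $\beta$ to $B$.
> 5. Suppose there was an alarm, the very next block is a successful survey with winner $a'$, and $\ell_{a'}=s_{a'}$. Then add $S^+=nv_{a'}/p_{a'}$ to $S$. Here $s$, $v$ and $p$ keep their values from the monitoring block. In all other cases $S^+=0$.

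### 4.1 DISCUSSION & ANALYSIS

The number $\tau_k$ is the price of pulling $k$ instead of $a$. An arm that clearly reduces the discrepancy has price zero and is probed in full. Other arms are probed less often as their price grows.

Suppose an expensive arm becomes optimal. The algorithm may miss this for a long time. During that time, however, the oracle's own pulls reduce the discrepancy, and this drift pays for the variance of the importance-weighted credit $S^+$. The argument fails only if the arm has moved by an amount comparable to its price, or more. In that case the probes detect the move at a rate proportional to the harm it causes.

### 4.2 RS-LEDGER: PROPERTIES & MAIN RESULTS

Let $T_n$ be the total length of the regimes that are not resolved. With maxima taken over resolved regimes, put
$$A=\max_i\sum_k\Delta_{i,k}^2u_{i,k},\qquad V=\max_i\sum_kd_{i,k}^2u_{i,k},\qquad\Lambda=1+\ln(Mn).$$

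**Theorem 1 (Pseudo Regret of RS-Ledger).** *There is a universal constant $C$ such that, under Assumption 1, for every $n\ge1$ and every environment with all $d_{i,k}\le d$,*
$$\mathcal R_{\rm RS\text{-}Ledger}(T)\le C\Lambda\left(\sqrt{\frac{MA+G^2V}{T}}+\frac{G\bar D\,(Mn+T_n)}{T}\right).$$

In the square root, $M$ multiplies only the gaps in risk. Since $\Delta_{i,k}\le\Delta_k$ and $d_{i,k}\le\rho\Delta_k$, we obtain the following.

**Corollary 1.** *If each regime has a unique best arm and $n\ge4\sum_ku_k$, then*
$$\mathcal R_{\rm RS\text{-}Ledger}(T)\le C\Lambda\left(\sqrt{\frac{(M+\rho^2G^2)\sum_k\Delta_k^2u_k}{T}}+\frac{G\bar DMn}{T}\right).$$

For fixed gaps, the inputs $d=\infty$ and $n=\lceil K\ln^2T\rceil$ satisfy the hypothesis for all large $T$.

To compare with (1), note that for every $\zeta$ its second term is at least $\rho G\big(8Mw\max_k\Delta_k\sum_k\Delta_k/T\big)^{1/2}$. The square root in Corollary 1 is at most this quantity times
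$$\Big(\frac1{\sqrt M}+\frac1{\rho G}\Big)\sqrt{\frac{\max_ku_k}{w}}.$$
If changes may be as small as the smallest gap, then $w$ must be at least of order $\max_ku_k$, up to logarithms. The gain is then a factor $\min\{\sqrt M,\rho G\}$, up to logarithms.

The two bounds are not ordered on every instance. Bound (1) can be smaller when $\chi$ far exceeds the smallest gap, and its $1/T$ term can be smaller when the gaps are very uneven.

We next show that Theorem 1 is tight. Let $\mathfrak E(\Delta,d)$ be the class of environments with at most $M$ regimes in which $\Delta_{i,k}\ge\Delta$ and $d_{i,k}\le d$ whenever $k\ne\pi^*(i)$. Put
$$\lambda=\frac{MK\Delta^{-1/\gamma}}{T},\qquad\mathfrak R=\inf_\pi\sup_{\mathfrak E(\Delta,d)}\mathcal R_\pi(T).$$

**Theorem 2 (Minimax Regret for CVaR).** *Let $U$ be CVaR at level $\alpha\le1/2$, with $\nu=5$. There are $c,C>0$, depending only on $\alpha$ and $\epsilon$, such that if $M\ge3$, $\lambda\le1$, $d\le1$ and $\Delta\le cd$, then*
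$$c\Big(\Delta\sqrt\lambda+d\sqrt{\frac\lambda M}+\frac{d\lambda}{(\ln M)^{5/2+4/\gamma}}\Big)\le\mathfrak R\le C\ln^2T\,\Big(\Delta\sqrt\lambda+d\sqrt{\frac\lambda M}+d\lambda\Big).$$
*The lower bound also holds without the absolute value in the regret. Moreover, every policy makes at least $cT\sqrt\lambda$ suboptimal pulls in expectation in some environment of the class.*

By the last sentence, any analysis that charges $d$ per suboptimal pull gives at best $d\sqrt\lambda$, whatever the algorithm. For example, take $\epsilon=1$, $K=2$, $d=1$, $\Delta=T^{-1/6}$ and $M=T^{1/3}$. Such an analysis gives at best $T^{-1/6}$, whereas the minimax regret is $\widetilde\Theta(T^{-1/3})$.

**Proposition 3 (General Seminorms).** *There is a convex risk function, Lipschitz in $\|\cdot\|_\circ$, with the following property. Under the parameter conditions of Theorem 2, with distances measured in $\|\cdot\|_\circ$, we have $\mathfrak R\ge c\,d\sqrt\lambda$.*

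## 5 CONCLUSION & FUTURE WORK

When risk is evaluated on the whole horizon, a learner can do polynomially better than its number of mistakes suggests. For CVaR, RS-Ledger attains the gap-dependent minimax rate up to logarithms.

Three questions remain. (i) Can the block length be chosen from the data, with no bound on the gaps? (ii) What is the cost of not knowing the moment parameters? (iii) Which seminorms, beyond Hilbert ones, allow mistakes to be offset?

# Supplementary Materials

## 6 Proof of Main Results

Dividing $U$ by $G$, we assume $G=1$ throughout this section.

### 6.1 Estimates, Surveys and Alarms

**Proof of Lemma 1.** We use the Bernstein form of Theorem 3.4 of Pinelis (1994). If $\xi_j$ are independent centered vectors in a separable Hilbert space, with $\|\xi_j\|\le h$ and $\sum_j\mathbb E\|\xi_j\|^2\le\sigma^2$, then
$$\mathbb P\Big(\Big\|\sum_j\xi_j\Big\|>\sigma\sqrt{2L}+\tfrac23hL\Big)\le2e^{-L}.$$
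Condition on the history at the start of a batch, and let $b=(s/L)^{1/(1+\epsilon)}$. The centered truncated features satisfy these hypotheses with $h=2b$ and $\sigma^2=sb^{1-\epsilon}$. Truncation moves each mean by at most $b^{-\epsilon}$. So, except with probability $T^{-2}$, the error is at most $(\sqrt2+\frac43+1)b^{-\epsilon}\le r(s)$. A union bound over the starting rounds finishes the proof. ∎

**Proof of Proposition 1.** (i) Arm $k$ was pulled at least $s_k$ times in the block, and $s_a=\max_{k\neq a}s_k$. By (2) and the Lipschitz property, $\|v_k\|\ge7r_k$. Accuracy gives $\|v_k\|\le D+2r_k\le D+\frac27\|v_k\|$, so $\|v_k\|\le2D$. Together with (2), this gives $\|v_k\|\le2\bar D$.

(ii) First ignore the time limit. The best arm is never deactivated, and the estimated gap of an active arm $k$ in phase $s$ is within $2r(s)$ of $\Delta_{i,k}$. No arm leaves at $s=1$, because $\Delta_{i,k}\le2$. Arm $k$ survives phase $s_k/2$ and leaves in phase $s_k$, so
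$$9r_k<\Delta_{i,k}\le13\,r(s_k/2)\le19r_k.$$
This gives the first part of (2), and also $\|v_k\|\le d_{i,k}+2r_k\le2d_{i,k}\le 2d$. Since $27r(u_{i,k})=\Delta_{i,k}$, we have $s_k\le u_{i,k}$. The number of pulls is at most $2\sum_ks_k\le4\sum_{k\ne a}s_k\le n$, so the time limit is met. ∎

**Proof of Proposition 2.** (i) Suppose no change occurs between the start of a successful survey and the end of one of its monitoring blocks. Then each tested estimate is within $r(\ell)+r(s_k)\le2r(\ell)$ of $\hat\mu_k$, so there is no alarm. Hence each stretch from a successful survey to the next alarm block contains a change. These stretches are disjoint, and any two successful surveys are separated by an alarm.

(ii) The estimate is at distance at least $e_k-r(\ell)>2r(\ell)$ from $\hat\mu_k$.

(iii) Combine (2) with $e_a+e_k\le6r_k$. ∎

### 6.2 Pseudo Regret Decomposition

For the analysis, replace every inaccurate estimate by the average it is meant to estimate. By Lemma 1, this alters the run with probability at most $1/T$. Since $\|\mathcal F_T^{\pi^*}-\mathcal F_T^\pi\|\le\bar D$ always, it alters the expectation of this norm by at most $\bar D/T$. We study the modified process, in which Propositions 1 and 2 always apply.

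Call a block *regular* if it and the next block are complete and lie in one resolved regime. Put $M'=M+T_n/n$. Each change makes at most two blocks irregular, and so does the end of the horizon. Hence at most $2M'$ blocks are irregular. These include all failed surveys.

For a monitoring block, let $\mathbb E'$ denote expectation given the history at its start, and let $P$ be the conditional probability of an alarm. Define
$$W=\sum_{t\in\text{block}}\big(\mu(F_{\pi_t^*,t})-\mu(F_{\pi_t,t})\big),\qquad Y=W+S^--\mathbb E'S^+.$$
Let $Z$ be the sum of $\mathbb E'S^+-S^+$ over the earlier monitoring blocks. Since $W=(S^+-S^-)+(\mathbb E'S^+-S^+)+Y$, summing over all monitoring blocks gives
$$\sum W=S_{\rm end}+Z_{\rm end}+\sum Y.$$

Put $\Phi(B,S,Z)=\sqrt{B^2+\|S\|^2}+\sqrt{B^2+\|Z\|^2}$. The *cost* of a monitoring block is
$$\Gamma=\Phi\big(B+\beta,\ S+S^+-S^-,\ Z+\mathbb E'S^+-S^+\big)-\Phi(B,S,Z)+\|Y\|.$$
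Initially $\Phi=0$. Each successful survey raises $\Phi$ by at most $4n\bar D$ through its update of $B$. At most $3M'$ blocks are not monitoring blocks, and each contributes a vector of norm at most $n\bar D$ to the discrepancy. Therefore
$$T\,\|\mathcal F_T^{\pi^*}-\mathcal F_T^\pi\|\le\sum\Gamma+7M'n\bar D.\tag{3}$$

### 6.3 The Cost of One Block

**Lemma 2.** *Every monitoring block has $\mathbb E'\Gamma\le17n\bar D$. A regular one has*
$$\mathbb E'\Gamma\le8\Lambda\beta+\Big(17\Lambda n\bar D+\frac{192B}{m}\Big)P.$$

*Proof.* By the definition of $\ell_k$,
$$\mathbb P'(\ell_k\ge j)=\min\{1,p_ks_k/j\}\quad(1\le j\le s_k),\qquad\mathbb E'\ell_k\le\Lambda p_ks_k.\tag{4}$$

**Step 1: the crude bound.** Let $a'$ be the winner that a survey in the next block would return, if it would succeed. It depends only on the rewards of that block, so it is independent of the lengths $\ell_k$. Thus
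$$\mathbb E'\|S^+\|\le\sum_k\mathbb P'(a'=k)\,p_k\,\frac{n\|v_k\|}{p_k}\le n\bar v.$$
Also $\|S^-\|\le n\bar v$, $\beta\le n\bar v$ and $\|W\|\le n\bar D$. The triangle inequality gives $\mathbb E'\Gamma\le8n\bar v+n\bar D\le17n\bar D$.

Now let the block be regular, in regime $i$, and write $*$ for $\pi^*(i)$. If $P=1$, the crude bound suffices, so assume $P<1$. Since $\ell_a=s_a$, Proposition 2(ii) gives $e_a\le3r_a$.

**Step 2: the credit.** If $*=a$, then $S^+=0$, by Proposition 1(ii) and $v_a=0$. If $*\ne a$, then $e_*>3r_*$ by Proposition 2(iii). A full batch of arm $*$ then raises an alarm, and the next survey returns $*$. In both cases
$$S^+=\mathbb 1\{\ell_*=s_*\}\frac{nv_*}{p_*},\qquad\mathbb E'S^+=nv_*,\qquad\mathbb E'\|S^+\|^2=\frac{n^2\|v_*\|^2}{p_*}.$$
Put $f_k=\|\mu(F^i_k)-\mu(F_a^i)-v_k\|$. Then $f_a=0$, $f_k\le\min\{e_k+3r_k,\ 4\bar D\}$, and
$$\|Y\|\le nf_*+\sum_k\ell_kf_k.$$

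**Step 3: expansion of the potential.** By concavity of the square root, for every vector $z$,
$$\sqrt{B^2+\|S+z\|^2}\le\sqrt{B^2+\|S\|^2}+\langle g,z\rangle+\frac{\|z\|^2}{2B}.$$
The analogous inequality holds for $Z$, whose increment has conditional mean zero and second moment at most $\mathbb E'\|S^+\|^2$. Raising $B$ by $\beta$ adds at most $2\beta$ to $\Phi$.

By Cauchy–Schwarz, $\|S^-\|^2\le\min\{n\sum_{k\neq a}s_kc_k,\ n^2\bar v^2\}$. Since $B\ge n\bar v$, this gives $\|S^-\|^2/B\le\beta$. Using $\|S^+-S^-\|^2\le2\|S^+\|^2+2\|S^-\|^2$, we obtain
$$\mathbb E'\Gamma\le3\beta+\underbrace{\sum_{k\ne a}(\mathbb E'\ell_k)\big(f_k-\langle g,v_k\rangle\big)}_{\rm I}+\underbrace{n\big(\langle g,v_*\rangle+f_*\big)+\frac{3n^2\|v_*\|^2}{2Bp_*}}_{\rm II}.$$

**Step 4: the exploration term I.** If $e_k\le3r_k$, then $f_k-\langle g,v_k\rangle\le\tau_k$. Because $\tau_k\le2\bar v$ and $\sum_ks_k\le n$,
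$$\sum_{k\neq a}s_kp_k\tau_k\le\min\Big\{2\beta+\frac{3n}B\sum_{k\neq a}s_kc_k,\ 2n\bar v\Big\}\le5\beta.$$
If $e_k>3r_k$, then $p_k\le P$ by Proposition 2(ii), and $f_k-\langle g,v_k\rangle\le6\bar D$. With (4), this gives
$${\rm I}\le5\Lambda\beta+6\Lambda n\bar DP.$$

**Step 5: the term II, for a missed best arm.** This term vanishes if $*=a$. Otherwise $p_*\le P<1$, and so
$$\tau_*>0,\qquad\langle g,v_*\rangle=6r_*-\tau_*,\qquad p_*\ge\frac{3nc_*}{B\tau_*}.$$
Since $c_*\ge\|v_*\|^2$, the last summand of II is at most $n\tau_*/2$. Using $e_*>3r_*$,
$${\rm II}\le n\big(9r_*+e_*-\tau_*/2\big)\le n\big(4e_*-\tau_*/2\big).$$
This is non-positive if $\tau_*\ge8e_*$, so suppose $\tau_*<8e_*$.

Let $j\le s_*$ be the least positive integer with $3r(j)<e_*$. We have $j\ge2$, because $e_*\le2+r_*\le3r(1)$. Hence $e_*\le3r(j-1)\le3\sqrt2\,r(j)$, and so $je_*^2\le18jr(j)^2\le18s_*r_*^2$.

Any batch of arm $*$ of length at least $j$ raises an alarm. By (4), $P<1$ and $c_*\ge mr_*^2$,
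$$P\ge\frac{p_*s_*}{j}\ge\frac{3nm\,s_*r_*^2}{8Be_*j}\ge\frac{nme_*}{48B}.$$
Thus ${\rm II}\le4ne_*\le192BP/m$. Adding the bounds proves the lemma. ∎

### 6.4 Performance of RS-Ledger

**Lemma 3.** *Let $\Theta=49V+MA$. Then $\mathbb EB_{\rm end}\le\sqrt{3\Theta T}+8M'n\bar D$.*

*Proof.* Each increment of $B$ is at most $2n\bar D$. Successful surveys and irregular monitoring blocks therefore contribute at most $6M'n\bar D$.

Consider next a regular monitoring block with $e_k>3r_k$ for some $k$. Then $P\ge p_k\ge\beta/(n\bar v)$, so $\beta\le2n\bar DP$. Since $\mathbb E\sum P\le M$ by Proposition 2(i), these blocks contribute at most $2Mn\bar D$ in expectation.

In each remaining block, Proposition 2(iii) shows that $a$ is the best arm and that $r_k\le\Delta_{i,k}\le27r_k$ for $k\ne a$. Hence $s_k\le u_{i,k}$ and $\|v_k\|\le d_{i,k}+6r_k\le7d_{i,k}$. As $m\le M$, we get $\sum_{k\ne a}s_kc_k\le\Theta$, and so $\beta B\le n\Theta$.

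Let $B'\le B$ be the running sum of $\beta$ over these blocks. Since $\beta\le n\bar v\le B$,
$$(B'+\beta)^2-B'^2\le3B\beta\le3n\Theta.$$
There are at most $T/n$ such blocks, so $B'\le\sqrt{3\Theta T}$. ∎

**Proof of Theorem 1.** We have $\sum\beta\le B_{\rm end}$ and $\mathbb E\sum P\le M$. Different alarm blocks have different values of $m\le M$, so
$$\mathbb E\sum\frac{BP}{m}=\mathbb E\sum\frac Bm\,\mathbb 1\{\text{alarm}\}\le\Lambda\,\mathbb EB_{\rm end}.$$
Summing Lemma 2 over the regular and the irregular monitoring blocks gives
$$\mathbb E\sum\Gamma\le200\Lambda\,\mathbb EB_{\rm end}+51\Lambda M'n\bar D.$$
Insert Lemma 3 and use (3). Finally, add the $\bar D/T$ lost in Section 6.2 and use $\mathcal R_\pi(T)\le\mathbb E\|\mathcal F_T^{\pi^*}-\mathcal F_T^\pi\|$. ∎

**Upper bound in Theorem 2.** Return to general $G$. Let $\bar u=L(108G/\Delta)^{1/\gamma}$ and take $n=\lceil4K\bar u\rceil$. Then $T_n=0$ and $V\le Kd^2\bar u$. Also $A\le K\Delta^2\bar u$, because $1/\gamma\ge2$. Since $\lambda\le1$, we have $\Lambda=O(\ln T)$. Theorem 1 now gives the claim. ∎

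## 7 Proof of the Lower Bounds

Constants in this section depend only on $\alpha$ and $\epsilon$. Put $u=\Delta^{-1/\gamma}$, so that $T\ge MKu$. Fix any policy.

### 7.1 A Reduction

For an integer $J\ge2$ with $J\Delta\le\alpha/8$, put $b=(J\Delta)^{-1/\epsilon}\ge1$ and $\theta=\alpha\Delta/b$. Then
$$J\theta=\alpha(J\Delta)^{1/\gamma}\le\alpha/8,\qquad J\theta b^{1+\epsilon}=\alpha.$$
A *base* is a law $F$ on $[0,2]$ with mass at least $\alpha/8$ at $0$. An arm with base $F$ and *penalty* $j\in\{0,\dots,J\}$ has law $F+j\theta(\delta_{-b}-\delta_0)$, where $\delta_x$ is a point mass. Its absolute moment of order $1+\epsilon$ is at most $5$.

Each environment has two parts.

- **An opening period** of at most $T/2$ rounds. Arm 1 has base $F_0=\frac{3\alpha}2\delta_0+(1-\frac{3\alpha}2)\delta_2$. The other arms have base $F_0+y(3\delta_1-\delta_0-2\delta_2)$, where $y\le\alpha/8$. The penalties are specified below, and the smallest one is always unique.
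- **A closing regime**, with parameter $z\in\{1,2\}$. All arms have base $\frac\alpha8\delta_0+(1-\frac\alpha8)\delta_z$. Arm 1 has penalty $0$, and the others have penalty $1$.

In the opening period, $0$ is an $\alpha$-quantile of every arm, so an arm with penalty $j$ has CVaR $-j\Delta$. In the closing regime the quantile is $z$ and the gaps equal $\Delta$.

Distances within a regime are at most $C_0(J\Delta+y)$, for a constant $C_0\ge4/\alpha$. Set $y=d/(2C_0)$, and call $J$ *admissible* if $J\Delta\le y$. For admissible $J$ the environment belongs to $\mathfrak E(\Delta,d)$, provided it has at most $M$ regimes. The hypothesis $\Delta\le cd$ makes $J=2$ admissible.

Every attainable mixture has mass at most $\frac12(\frac{3\alpha}2+2y)+\frac\alpha8\le\alpha$ strictly below $z$, and mass at least $1/2$ on $(-\infty,z]$. On these mixtures, therefore, $U(F)=z-\frac1\alpha\int(z-x)_+dF$, which is affine in $F$.

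In the opening period, let $N$ and $N^*$ count the pulls of arms other than 1 by the learner and by the oracle. Let $\eta$ count the learner's suboptimal pulls there. Then
$$T\big(U(\mathcal F_T^{\pi^*})-U(\mathcal F_T^\pi)\big)\ge\Delta\eta\pm\frac y\alpha(N^*-N),$$
with $+$ for $z=1$ and $-$ for $z=2$. Play in the opening period does not depend on $z$. So for any random choice of the opening period, some environment has signed expected regret at least
$$\frac1T\Big(\Delta\,\mathbb E\eta+\frac y\alpha\big|\mathbb E(N^*-N)\big|\Big).\tag{5}$$

### 7.2 The First Two Terms

Take $J=2$. The opening period consists of $m\le(M-1)/2$ consecutive segments. Put
$$T'=\lfloor T/(2m)\rfloor\ge Ku/2,\qquad\ell=\max\{1,\lfloor c_1\sqrt{KuT'}\rfloor\},\qquad R=\lfloor T'/\ell\rfloor.$$
Since $\theta\lesssim1/u$ and $2\theta\le1$, a small enough constant $c_1$ ensures $R\ge1$ and $2\theta\ell\le(K-1)R$.

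By default, arm 1 has penalty $1$ and the others have penalty $2$. Each segment independently has one of two types $\sigma$.

- With probability $2/3$, $\sigma=-1$. The segment consists of $R$ default windows of $\ell$ rounds.
- With probability $1/3$, $\sigma=+1$. Draw $(I,k)$ uniformly from $\{1,\dots,R\}\times\{2,\dots,K\}$. The segment consists of $I$ windows. All are default, except that arm $k$ has penalty $0$ in the last one.

Condition on the past, and let $N_i,N_i^*$ be the counts within segment $i$. Write $\mathbb E_\pm$ for expectation given $\sigma_i=\pm1$.

Couple the two types so that the runs separate only at a pull of arm $k$ in window $I$, with probability $2\theta$ per pull. The probability of separation is at most
$$\frac{2\theta\,\mathbb E_-N_i}{(K-1)R}\le\frac{\mathbb E_-N_i}{\ell}.$$
After separation, at most $\ell$ rounds of the type $+1$ segment remain. Hence $\mathbb E_+N_i\le2\,\mathbb E_-N_i$, and
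$$\mathbb E\big[\sigma_i(N_i^*-N_i)\big]=\tfrac23\mathbb E_-N_i+\tfrac13(\ell-\mathbb E_+N_i)\ge\ell/3.\tag{6}$$

First take $m=\lfloor(M-1)/2\rfloor$. Since $\eta\ge\sum_i|N_i^*-N_i|$, we get $\mathbb E\eta\ge m\ell/3\gtrsim T\sqrt\lambda$. This proves the claim about suboptimal pulls, and (5) gives the term $\Delta\sqrt\lambda$.

Next take $m=1$. By (6), one of the two types has $|\mathbb E_\pm(N^*-N)|\ge\ell/3\gtrsim\sqrt{KuT}$. Applying (5) to that type gives the term $d\sqrt{\lambda/M}$.

### 7.3 The Third Term

Let $q=\lceil\log_2(2M)\rceil$ and $J=q^2(q^2+1)$. If $J$ is not admissible, then $\Delta\sqrt\lambda\gtrsim d\lambda/q^4$, and the first term already suffices. So assume $J$ is admissible.

**Construction.** The opening period consists of $M-1$ independently drawn regimes, each of length $\ell$, which is chosen below. Each regime has tokens $j=1,\dots,q^2$ of weight $2j$, so the total weight is $J$.

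If $K-1\ge q^2$, fix $q^2$ disjoint groups of $\kappa=\lfloor(K-1)/q^2\rfloor$ arms other than arm 1, and place token $j$ independently and uniformly in group $j$. Otherwise place all tokens on arm 2, and set $\kappa=1$. In both cases $\kappa\ge K/(4q^2)$. Put
$$\ell=\Big\lfloor\min\Big\{\frac{\kappa}{2J\theta},\ \frac T{2M}\Big\}\Big\rfloor\gtrsim\frac{Ku}{q^{2+4/\gamma}}.$$

Let $H+q$ be Binomial$(2q,\frac12)$. Under one hypothesis $H$ is conditioned to be even in every regime, and under the other to be odd. A uniformly random set of $H^2$ tokens is *active*. Arm 1 has penalty $J-1$. Every other arm has penalty $J$ minus the total weight of its active tokens.

The best arm is unique, and it is arm 1 exactly when $H=0$. Under the even hypothesis this has probability $2\binom{2q}q4^{-q}\ge q^{-1/2}$. Thus
$$\mathbb E_{\rm odd}N^*-\mathbb E_{\rm even}N^*\ge(M-1)\ell/\sqrt q.\tag{7}$$

**Few tokens reveal nothing.** Given $H$, the probability that $t<q$ specified tokens are all active is a polynomial in $H$ of degree $2t<2q$. Every polynomial $f$ of degree below $2q$ satisfies $\sum_j(-1)^j\binom{2q}jf(j)=0$, so this probability has the same mean under both hypotheses. By inclusion–exclusion, the activity labels of any $q-1$ tokens have the same joint law under both.

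**Few tokens are found.** Generate the rewards as follows. In each round, token $j$ is *called* with probability $2j\theta$, these events being disjoint. If the called token is active and sits on the pulled arm, the reward is $0$. Any other call gives $-b$. If there is no call, the reward is drawn from the normalization of $F-J\theta\delta_0$, where $F$ is the base of the pulled arm. This produces the required laws.

A token is *found* when it is first called while its arm is pulled. Its label affects nothing before that round.

Fix a regime and condition on everything except the token positions in that regime. Suppose the first $q$ finds occur at specified times $t_1<\dots<t_q$. By induction on time, this determines the arms pulled up to $t_q$: a token not yet found gives $-b$ when called, and a found token has a known position. The event therefore prescribes the positions of $q$ tokens, and has probability at most $\kappa^{-q}$. It also requires a call at each $t_j$. Removing the conditioning and summing over the times,
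$$\mathbb P(\text{at least }q\text{ tokens are found})\le\binom\ell q\Big(\frac{J\theta}\kappa\Big)^q\le\frac{2^{-q}}{q!}.$$

**Conclusion.** Given everything except the labels, a run is a decision tree that reads one label at each find. Paths that read fewer than $q$ labels have equal probability under the two hypotheses. Coupling regime by regime, the laws of the whole opening history are within total variation distance $M2^{-q}/q!\le1/(2\sqrt q)$. Hence
$$|\mathbb E_{\rm odd}N-\mathbb E_{\rm even}N|\le(M-1)\ell/(2\sqrt q).$$
By (7), one hypothesis has $|\mathbb E(N^*-N)|\ge(M-1)\ell/(4\sqrt q)$. Then (5) gives regret of order at least $d\lambda/q^{5/2+4/\gamma}$. Averaging the three lower bounds completes the proof of Theorem 2. ∎

### 7.4 Proof of Proposition 3

Define
$$U(F)=-\frac1\alpha\int x_-\,dF+\sup_{1<z<2}\Big(F(\{z-1\})+F([1,z))-F([z,2])-\tfrac18\Big)_+.$$
This function is convex, and it is $(6+1/\alpha)$-Lipschitz in $\|\cdot\|_\circ$.

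Use the segments and penalties of Section 7.2, with $m=\lfloor(M-1)/2\rfloor$, and change only the bases. Let $z_i=\frac32+\sum_{j<i}\sigma_j2^{-j-1}$ and $z=z_{m+1}$, so that $z-z_i$ has sign $\sigma_i$.

- In segment $i$, arm 1 has base $(1-y)\delta_0+\frac y2(\delta_1+\delta_2)$, and the other arms have base $(1-y)\delta_0+y\delta_{z_i}$.
- In the closing regime, all arms have base $\frac14\delta_0+\frac34\delta_{z-1}$.

Since $y\le1/8$, the supremum equals $0$ for every opening arm and $5/8$ for every closing arm. The gaps are therefore unchanged. Enlarging $C_0$ if necessary, the distances are at most $d$. The bases in segment $i$ depend only on earlier types, so (6) still holds.

Every attainable mixture has mass at least $3/8$ at $z-1$, no other atom in $(0,1)$, and mass at most $1/8$ on $[1,2]$. Its supremum is therefore positive and attained at $z$. Consequently
$$T\big(U(\mathcal F_T^{\pi^*})-U(\mathcal F_T^\pi)\big)\ge y\sum_{i=1}^m\sigma_i(N_i^*-N_i).$$
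By (6), the expectation of the right side is at least $ym\ell/3\gtrsim d\,T\sqrt\lambda$. ∎
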